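\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm,cite}
\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Kr}{\mathscr{K}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\cf}{\bar{\chi}_f}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sU}{\mathsf{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Strong Products of Index Coding Problems\\ and Fractional Clique Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The broadcast rate $\beta$ of index coding is multiplicative under the lexicographic product of side information graphs. The strong product supplies less side information, yet still enough to combine two linear codes over a common field without loss. We determine which rates of a problem $H$ remain achievable in its strong product with every other problem. For arbitrary nonlinear codes of unbounded length, they are exactly the rates of fractional clique covering. In particular, the supremum of $\beta(G\boxtimes H)/\beta(G)$ over directed graphs $G$ is the fractional clique cover number of $H$, and the lexicographic powers of one fixed graph approach this supremum for every $H$. Hence the product rule holds for all $G$ if and only if fractional clique covering is optimal for $H$. The converse extracts a tensor product of polymatroids from the codes and uses a violation of Ingleton's inequality to force a distributive lattice. The same argument shows that a polymatroid has a tensor product with every matroid if and only if it is a coverage function.
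\end{abstract}

\section{Introduction}

An index coding problem \cite{BK} is specified by a finite directed graph $G$. Each vertex $i$ stands for a message $x_i\in\{0,1\}^{t_i}$ and for a receiver that wants it. This receiver holds the messages $x(A_i)$ of its in-neighbors. We write $\bar A_i=A_i\cup\{i\}$ and call $B_i=V(G)\setminus\bar A_i$ the \emph{interference set} of $i$. A code maps all messages to one $L$-bit word $y$ so that each $x_i$ is a function of $(y,x(A_i))$. The capacity region $\Cr(G)$ is the closure of the set of nonnegative tuples dominated by $(t_i/L)_i$ for some code. The broadcast rate $\beta(G)$ is the reciprocal of the largest symmetric rate in $\Cr(G)$. Throughout, graphs are directed, and undirected graphs are those with symmetric edge sets.

Exact answers for this problem are rare, and whether $\beta(G)$ is below a given integer is undecidable \cite[Th.~9]{Und}. This makes rules that reduce a problem to smaller ones valuable. Arbabjolfaei and Kim \cite{AK} proved such a rule for the lexicographic product $G\circ H$, in which receiver $(a,v)$ knows message $(b,u)$ if $b\in A_a$, or if $b=a$ and $u\in A_v$. A special case of their theorem is
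\begin{equation}\label{eq:lex}
\Cr(G\circ H)=\bigl\{(\rho_a\Rv_a)_{a\in V(G)}:\ \boldsymbol\rho\in\Cr(G),\ \Rv_a\in\Cr(H)\bigr\},
\qquad \beta(G\circ H)=\beta(G)\beta(H).
\end{equation}
Thus the concatenation of an inner and an outer code, used earlier by Blasiak, Kleinberg, and Lubetzky \cite{BKL1}, is optimal.

Concatenation needs a great deal of side information, since a receiver must know entire copies of $H$. Suppose that each receiver keeps only what it knows in both $G\circ H$ and $H\circ G$. The result is the \emph{strong product} $G\boxtimes H$. Two linear codes over the same field can still be combined, by a Kronecker product, and their rates multiply. Codes over different fields may be incompatible. Alon's construction \cite{Alon}, brought to index coding by Lubetzky and Stav \cite{LS}, gives $n$-vertex graphs for which $\beta(H)$ and $\beta(\bar H)$ are both $n^{o(1)}$, while $\beta(\bar H\boxtimes H)\ge n$. These examples depend on a clash of characteristics. They leave open the case of a code that works over every field, and they do not say how much of the capacity region of a given $H$ can be lost.

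We answer this question for every $H$. Theorem~\ref{thm:main} shows that the rates of $H$ that survive every strong product are exactly those of fractional clique covering, the scheme that sends sums of messages over cliques. In the symmetric case,
\begin{equation}\label{eq:sup}
\sup_G\frac{\beta(G\boxtimes H)}{\beta(G)}=\cf(H),
\end{equation}
where $\cf$ is the fractional clique cover number. The left side involves nonlinear codes of unbounded length on infinitely many graphs, while the right side is a finite linear program. A single sequence of graphs $G$, independent of $H$, approaches the supremum.

The closest analogue of \eqref{eq:sup} is the identity of Hales \cite{Hales}, building on Rosenfeld \cite{Ros}, which has the independence number in place of $\beta$. See \cite{ADRSW} for variants. That identity does not give \eqref{eq:sup}, because it provides no short code for the extremal $G$. In fact, when $H$ is a directed triangle, no graph $G$ with optimal linear codes gives a ratio above $\beta(H)$.

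Our proof has two parts. First, we take for $G$ a deep lexicographic power of a graph built from a matroid, using matroid instances in the manner of \cite{ESG,BKL1}. The loss of a code is spread over the many levels, and the average level converges to a \emph{tensor product} of a matroid with a polymatroid on $V(H)$. Second, Theorem~\ref{thm:cover} shows that this polymatroid must be a coverage function. Two known facts lie behind this step. A tensor product with the three-point line forces Ingleton's inequality \cite{LV,BGILMS}, and it provides common information \cite{Padro,BGILPS}. We apply the two facts to opposite factors. Circuits of the matroid complete the other factor to a modular lattice, and the failure of Ingleton's inequality in the matroid then makes that lattice distributive.

Section~\ref{sec:main} states the main theorem and Section~\ref{sec:ex} applies it. Section~\ref{sec:cover} proves the result on coverage functions, from which Section~\ref{sec:proof} derives the main theorem. Section~\ref{sec:conc} lists open questions. Three lemmas are proved in the Appendices.

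\section{Main Result}\label{sec:main}

\subsection{Strong Products and Clique Covering}

\begin{definition}
The \emph{strong product} $G\boxtimes H$ has vertex set $V(G)\times V(H)$, with $\bar A_{(a,v)}=\bar A_a\times\bar A_v$. The \emph{capacity region of $H$ in the presence of $G$} is
\[
\Cr_G(H)=\bigl\{(R_v)_{v\in V(H)}:\ \bigl(R_v/\beta(G)\bigr)_{(a,v)}\in\Cr(G\boxtimes H)\bigr\}.
\]
\end{definition}

The largest symmetric rate in $\Cr_G(H)$ is $\beta(G)/\beta(G\boxtimes H)$.

A \emph{clique} of $H$ is a set $K$ with $K\subseteq\bar A_v$ for all $v\in K$. Let $\Kr(H)$ be the polytope of nonnegative tuples $\Rv$ such that
\[
R_v\le\sum_{K\ni v}\lambda_K,\qquad v\in V(H),
\]
for some nonnegative weights $\lambda_K$ on the cliques with total at most $1$. The largest symmetric rate in $\Kr(H)$ is $1/\cf(H)$.

\subsection{Main Result}

Write $G^{\circ\ell}$ for the $\ell$-fold lexicographic power of $G$.

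\begin{theorem}\label{thm:main}
For all directed graphs $G$ and $H$,
\begin{equation}\label{eq:sandwich}
\Kr(H)\subseteq\Cr_G(H)\subseteq\Cr(H).
\end{equation}
There is a directed graph $G_*$ such that, for every $H$, the regions $\Cr_{G_*^{\circ\ell}}(H)$ are nonincreasing in $\ell$ and
\begin{equation}\label{eq:main}
\bigcap_{\ell\ge1}\Cr_{G_*^{\circ\ell}}(H)=\Kr(H).
\end{equation}
Consequently,
\begin{equation}\label{eq:limit}
\sup_G\frac{\beta(G\boxtimes H)}{\beta(G)}
=\lim_{\ell\to\infty}\frac{\beta(G_*^{\circ\ell}\boxtimes H)}{\beta(G_*)^\ell}
=\cf(H).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
The identity $\beta(G\boxtimes H)=\beta(G)\beta(H)$ holds for every directed graph $G$ if and only if $\beta(H)=\cf(H)$. Likewise, $\Cr_G(H)=\Cr(H)$ for every directed graph $G$ if and only if $\Cr(H)=\Kr(H)$.
\end{corollary}

\begin{remark}
Blasiak, Kleinberg, and Lubetzky \cite{BKL2} showed that adding all higher-order submodularity constraints to the Shannon linear program raises its value to $\cf(H)$. They also noted that index codes can violate these constraints. Our converse shows that the constraints all become valid in the limit of \eqref{eq:main}.
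\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The Directed Triangle}

Let $A_1=\{2\}$, $A_2=\{3\}$, and $A_3=\{1\}$. Sending $x_1-x_2$ and $x_2-x_3$ achieves $\beta(H)=2$ over every field. If linear codes approach $\beta(G)$, then Kronecker products give $\beta(G\boxtimes H)=2\beta(G)$. However, $H$ has no clique of size two, so
\[
\beta(G_*^{\circ\ell}\boxtimes H)=(3-o(1))\,\beta(G_*)^\ell .
\]
Asymptotically, nothing beats serving the three copies of $G_*^{\circ\ell}$ separately.

\subsection{No Loss and Unbounded Loss}

Fractional clique covering attains $\beta(H)$ for perfect graphs, and for undirected cycles and their complements \cite{BKL2}. By Corollary~\ref{cor}, these graphs obey the product rule with every $G$.

At the other extreme, there are $n$-vertex graphs with $\beta(H)=3$ and $\cf(H)=\Omega(n^{1/4})$ \cite[Th.~3]{BKL2}. Thus a factor of broadcast rate $3$ can multiply the broadcast rate of the other factor by an arbitrarily large amount. For the $n$-vertex graphs $H$ of \cite{LS}, the supremum of $\beta(G\boxtimes H)/(\beta(G)\beta(H))$ over $G$ is $n^{1-o(1)}$. It can never exceed $n$.

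\subsection{Polynomial Loss in the Number of Messages}

After the coordinates are reordered, the edge sets satisfy
\begin{equation}\label{eq:interchange}
(G\circ G')\boxtimes(H\circ H')\ \subseteq\ (G\boxtimes H)\circ(G'\boxtimes H').
\end{equation}
Indeed, suppose that receiver $(a,a',v,v')$ knows $(b,b',u,u')$ on the left. Then $(b,u)\in\bar A_a\times\bar A_v$, and if $(b,u)=(a,v)$, then also $(b',u')\in\bar A_{a'}\times\bar A_{v'}$.

Let $H$ be the directed triangle, and fix $G$ with $\beta(G\boxtimes H)\ge2.8\,\beta(G)$. By \eqref{eq:lex} and \eqref{eq:interchange},
\[
\beta(G^{\circ k}\boxtimes H^{\circ k})\ge1.4^k\,\beta(G^{\circ k})\,\beta(H^{\circ k}).
\]
The loss is a fixed power of the number of messages, although $H^{\circ k}$ has an optimal scalar linear code over every field.

\section{A Characterization of Coverage Functions}\label{sec:cover}

A \emph{polymatroid} is a monotone submodular function $h$ on the finite subsets of a ground set, with $h(\emptyset)=0$. Ground sets are finite, except for two countable ones constructed in the proofs below. We define $h(X|Y)$ and $I(X;Y|Z)$ as for entropy, with commas denoting unions. Sets are \emph{independent} if the value of their union is the sum of their values. A polymatroid is \emph{almost entropic} if it is a limit of entropy functions of finite random variables. Such polymatroids form a closed convex cone \cite{Yeung}.

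A polymatroid $f$ on $V$ is a \emph{coverage function} if
\begin{equation}\label{eq:coverage}
f(S)=\sum_{K\subseteq V:\ K\cap S\ne\emptyset}\lambda_K
\end{equation}
for some $\lambda_K\ge0$. A \emph{tensor product} of $f$ with a matroid $M$ on $E$ is a polymatroid $p$ on $E\times V$ such that
\[
p(T\times S)=\rk_M(T)f(S),\qquad T\subseteq E,\ S\subseteq V.
\]
The \emph{dual} of a polymatroid $p$ on $\Omega$ is
\[
p^\perp(X)=\sum_{i\in X}p(i)-p(\Omega)+p(\Omega\setminus X).
\]
The dual of a matroid $N$ is denoted by $N^*$.

\begin{theorem}\label{thm:cover}
There is a connected almost entropic matroid $N$ such that a polymatroid $f$ on a finite set is a coverage function whenever one of the following holds:
\begin{enumerate}
\item[(i)] $f$ has a tensor product with every matroid;
\item[(ii)] $f$ has a tensor product $p$ with $N^*$ such that $p^\perp$ is almost entropic.
\end{enumerate}
Conversely, every coverage function satisfies (i).
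\end{theorem}

The last statement is the easy one. Given \eqref{eq:coverage}, take
\[
p(X)=\sum_K\lambda_K\rk_M\{e:\ (\{e\}\times K)\cap X\ne\emptyset\}.
\]
Only case (ii) is needed for Theorem~\ref{thm:main}.

\subsection{Common Parts}

Write $W\preceq X$ if $h(W|X)=0$. If $W\preceq X$ and $W\preceq Y$, then
\begin{equation}\label{eq:below}
h(W|Z)\le I(X;Y|Z)\quad\text{for every }Z.
\end{equation}
We call such a $W$ a \emph{common part} of $X$ and $Y$ if $h(W)=I(X;Y)$. In that case $I(X;Y|W)=0$. By \eqref{eq:below}, every $W'$ with $W'\preceq X$ and $W'\preceq Y$ then satisfies $W'\preceq W$.

To \emph{trim} an element $i$ of the ground set $\Omega$ is to subtract $h(i|\Omega\setminus\{i\})$ from the value of every set containing $i$. The result is a polymatroid. Trimming changes neither the mutual information between disjoint sets nor the amount to be trimmed from any other element.

We use the Ahlswede--K\"orner lemma in the following form.

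\begin{lemma}[{\cite[Lemma~5]{MMRV}, \cite{Kaced}}]\label{lem:AK}
Let $h$ be almost entropic and let $X,Z$ be subsets of its ground set. Then $h$ has an almost entropic extension by an element $w$ such that $w\preceq X$ and $h(X'|w)=h(X'|Z)$ for all $X'\subseteq X$.
\end{lemma}

It has two known consequences.
\begin{enumerate}
\item[(a)] Trimming preserves the almost entropic property \cite{MC}. To see this, take $X=\Omega\setminus\{i\}$ and $Z=\{i\}$, and replace $i$ by $w$.
\item[(b)] If $I(Z;X)=I(Z;Y)=I(Z;X,Y)=I(X;Y)$, then some almost entropic extension contains a common part of $X$ and $Y$; compare \cite[Th.~15]{Yashfe}. Indeed, the lemma applied to $X\cup Y$ and $Z$ gives $h(w)=I(w;X)=I(w;Y)=I(X;Y)$.
\end{enumerate}

\subsection{The Matroid $N$}\label{sec:N}

Ingleton's inequality, which holds for ranks of subspaces, is
\begin{equation}\label{eq:ingleton}
I(P;Q)\le I(P;Q|K)+I(P;Q|L)+I(K;L).
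\end{equation}
It is well known to fail for entropy. If $K$ and $L$ are independent fair bits, $P=\min(K,L)$, and $Q=\max(K,L)$, then the right side is zero and the left side is positive.

The almost entropic cone is convex and has nonempty interior, so its rational points are dense in it. After scaling, some integer-valued almost entropic polymatroid therefore violates \eqref{eq:ingleton}. Mat\'u\v s \cite{Matus} proved that every integer-valued almost entropic polymatroid is obtained from an almost entropic matroid, its free expansion, by grouping elements; see also \cite{KT}. Hence some almost entropic matroid violates \eqref{eq:ingleton} on four subsets. Rank is additive over connected components, so one of its components does too.

Call this component $N_0$ and its ground set $E_0$. Its rank is at least $2$, since matroids of smaller rank are linear. Any two elements of a connected matroid lie in a common circuit. Applying this to nonparallel elements shows that every element of $N_0$ lies in a circuit of size at least $3$.

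Obtain $N$ from $N_0$ by adding two elements $e'$ and $e''$ parallel to each $e\in E_0$. Then $N$ is almost entropic, and both $N$ and $N^*$ are connected. We write $E$ for their ground set, $\rk$ and $\rk^*$ for their rank functions, and $r=\rk^*(E)$.

\subsection{Sections}

Fix a polymatroid $h$ and a connected matroid $M$ of rank at least $2$. For a family $\sA=(\sA_e)$ of finite subsets of the ground set of $h$, indexed by the elements of $M$, put $\sA_T=\bigcup_{e\in T}\sA_e$.

\begin{definition}
A family $\sU$ is a \emph{frame} over $M$ if the sets $\sU_e$, $e\in T$, are independent whenever $T$ is independent in $M$. A family $\sA$ is a \emph{section} of this frame if $\sA_e\preceq\sU_e$ for all $e$ and, for some number $\dim\sA$,
\[
h(\sA_T)=\rk_M(T)\dim\sA\qquad\text{for all }T.
\]
\end{definition}

Write $\sA\le\sB$ if $\sA_e\preceq\sB_e$ for all $e$, and identify two sections if each is below the other. The dimension is then strictly increasing.

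The \emph{join} $\sJ=\sA\vee\sB$ of two sections is given by $\sJ_e=\sA_e\cup\sB_e$. It is a section. Indeed, $\sJ_T\preceq\sJ_D$ for every maximal independent subset $D$ of $T$, so $h(\sJ_T)=\sum_{e\in D}h(\sJ_e)$. Taking for $T$ a circuit through two given elements shows that $h(\sJ_e)$ does not depend on $e$.

Put $\mu=\dim\sA+\dim\sB-\dim\sJ$, so that $I(\sA_T;\sB_T)=\mu\rk_M(T)$. Suppose that $\sC_e$ is a common part of $\sA_e$ and $\sB_e$ for every $e$. Then $h(\sC_T)\le\mu\rk_M(T)$ by \eqref{eq:below}, and the frame gives the reverse inequality. Thus $\sC$ is a section of dimension $\mu$, and it is the greatest section below $\sA$ and $\sB$. We call it their \emph{meet} $\sA\wedge\sB$. Whenever the meet exists,
\begin{equation}\label{eq:valuation}
\dim(\sA\vee\sB)+\dim(\sA\wedge\sB)=\dim\sA+\dim\sB.
\end{equation}
The next lemma is what lets us construct meets.

\begin{lemma}\label{lem:witness}
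Let $\sA,\sB,\sJ,\mu$ be as above. Let $e,b,c$ be distinct elements of a circuit $C$ of $M$, let $C'=C\setminus\{e,b,c\}$, and let $Z=\sA_b\cup\sB_c\cup\sJ_{C'}$. Then
\[
I(Z;\sA_e)=I(Z;\sB_e)=I(Z;\sA_e,\sB_e)=\mu .
\]
\end{lemma}

\begin{proof}
Since $\sJ_e$ is independent of $\sJ_{C'}$, we may condition on $\sJ_{C'}$ throughout. Then any two of $\sJ_e,\sJ_b,\sJ_c$ are independent. Also, any two of $\sA_e,\sA_b,\sA_c$ determine the third, and the same holds for $\sB$. Therefore
\begin{align*}
h(Z)&=\dim\sA+\dim\sB,\\
h(Z,\sA_e)&=h(\sA_b,\sJ_c)=\dim\sA+\dim\sJ,\\
h(Z,\sB_e)&=h(\sJ_b,\sB_c)=\dim\sJ+\dim\sB,\\
h(Z,\sJ_e)&=h(\sJ_b,\sJ_c)=2\dim\sJ .
\end{align*}
The three equalities follow.
\end{proof}

The following lemma is the only place where the failure of \eqref{eq:ingleton} is used. It is proved in Appendix~\ref{app:dist}.

\begin{lemma}\label{lem:dist}
Let $\mathcal L$ be a family of sections of a frame over $N_0$ that contains the join and the meet of any two of its members. Then $\mathcal L$ is a distributive lattice.
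\end{lemma}

Finitely many members of such an $\mathcal L$ generate a finite distributive lattice. Suppose that its least element has dimension $0$. For each join-irreducible element $j$, let $\lambda_j>0$ be the dimension of $j$ minus that of the unique element it covers. Birkhoff's representation theorem \cite{Birkhoff} and \eqref{eq:valuation} give
\begin{equation}\label{eq:birkhoff}
\dim\sA=\sum_{j\le\sA}\lambda_j,\qquad\quad
j\le\sA\vee\sB\iff j\le\sA\ \text{ or }\ j\le\sB .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cover} under (i)}

Obtain $N_k$ from $N_{k-1}$ by attaching a new triangle $\{e,b_e,c_e\}$ at each element $e$, by parallel connection. Then $N_k$ is connected and restricts to $N_{k-1}$. A basis of $N_{k-1}$ together with all the $b_e$ is a basis of $N_k$. In a tensor product of $f$ with $N_k$, the sets $\sU_e=\{e\}\times V$ form a frame that is itself a section. For each $v\in V$, the sets $\sA^v_e=\{(e,v)\}$ form a section, and $\dim\bigvee_{v\in S}\sA^v=f(S)$.

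We claim that one meet can be added at the cost of passing from $N_k$ to $N_{k-1}$. Take finitely many sections over $N_k$, including the frame, and let $\sA,\sB$ be two of them, with join $\sJ$. Let $\Omega'$ be the union of the components of all these sections at the elements of $N_{k-1}$. Consider the polymatroid on $\Omega'$ and one further element $z_e$ for each $e$ in $N_{k-1}$, where $z_e$ stands for $\sA_{b_e}\cup\sB_{c_e}$.

Given $\Omega'$, the element $z_e$ and the set $\sJ_{b_e}$ determine each other. Moreover, $\Omega'\preceq\sU_D$ for a basis $D$ of $N_{k-1}$, so $\Omega'$ and the sets $\sJ_{b_e}$ are mutually independent. Trimming each $z_e$ therefore lowers its value by $\dim\sJ$, from $\dim\sA+\dim\sB$ to $\mu$. By Lemma~\ref{lem:witness}, the trimmed $z_e$ is a common part of $\sA_e$ and $\sB_e$. This proves the claim.

Now list all lattice terms in the $\sA^v$ and the empty section, with each term after its subterms. Starting from $N_k$, the claim realizes the first $k$ terms as sections of a frame over $N_0$. All values involved are at most $\rk(E_0)f(V)$. A diagonal subsequence in $k$ therefore converges to a polymatroid on a countable set. The conditions defining frames, sections, joins, and meets are closed, so this limit realizes all terms. By Lemma~\ref{lem:dist} and \eqref{eq:birkhoff}, $f(S)$ is the sum of $\lambda_j$ over those $j$ for which $S$ meets $\{v:j\le\sA^v\}$. Hence $f$ is a coverage function. \qed

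\subsection{Proof of Theorem~\ref{thm:cover} under (ii)}

Let $h=p^\perp$. For $T\subseteq E$, put $\nu(T)=|T|-\rk(T)=r-\rk^*(E\setminus T)$. We first show that
\begin{equation}\label{eq:union}
p\bigl(((E\setminus T)\times V)\cup(E\times S)\bigr)=(r-\nu(T))f(V)+\nu(T)f(S).
\end{equation}
Submodularity, applied to the two rectangles, gives the upper bound. For the lower bound, choose a set $D$ of size $\nu(T)$ such that $(E\setminus T)\cup D$ spans $N^*$. Then $D\times V$ is independent of $(E\setminus T)\times V$, and hence so is $D\times S$, whose value is $\nu(T)f(S)$.

Define
\[
\sU^S_e=\{e\}\times(V\setminus S),\qquad c_S=\sum_{v\notin S}f(v),\qquad d_S=f(V)-f(S).
\]
The set in \eqref{eq:union} is the complement of $\sU^S_T$, so
\begin{equation}\label{eq:dualrank}
h(\sU^S_T)=|T|\,c_S-\nu(T)\,d_S .
\end{equation}
Each element $(e,v)$ has value at most $f(v)$ under $h$. Thus \eqref{eq:dualrank} with $S=\emptyset$ shows that all elements of $T\times V$ are independent when $\nu(T)=0$. In particular, $(\sU^\emptyset_e)_{e\in E_0}$ is a frame over $N_0$.

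Fix $S$ and $e\in E_0$. By \eqref{eq:dualrank}, the sets $X=\sU^S_e$, $Y=\sU^S_{e'}$, and $Z=\sU^S_{e''}$ satisfy the hypothesis of consequence (b), with all four mutual informations equal to $d_S$. Applying (b) finitely many times, we obtain an almost entropic extension containing a common part $\sO^S_e$ of $\sU^S_e$ and $\sU^S_{e'}$ for every $S$ and $e$. For $T\subseteq E_0$ and $T'=\{e':e\in T\}$, equations \eqref{eq:below} and \eqref{eq:dualrank} give
\[
h(\sO^S_T)\le I(\sU^S_T;\sU^S_{T'})=\rk(T)\,d_S .
\]
The frame gives the reverse inequality, so $\sO^S$ is a section of dimension $d_S$.

Next, $\sO^{S\cup S'}$ is the greatest section below $\sO^S$ and $\sO^{S'}$, in this or any further extension. It is below both by the maximality of common parts. Conversely, suppose that $W\preceq\sO^S_e$ and $W\preceq\sO^{S'}_e$. The sets $\sU^S_e$ and $\sU^{S'}_e$ are independent given their intersection $\sU^{S\cup S'}_e$, so \eqref{eq:below} yields $W\preceq\sU^{S\cup S'}_e$. The same holds with $e'$ in place of $e$. Hence $W\preceq\sO^{S\cup S'}_e$.

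By Lemma~\ref{lem:witness} and consequence (b), the meet of any two sections can be added in an almost entropic extension. Repeating this countably many times, we obtain a family that contains all $\sO^S$ and is closed under joins and meets. Lemma~\ref{lem:dist} applies to it. The finite sublattice generated by the $\sO^S$ has greatest element $\sO^\emptyset$ and least element $\sO^V$, which has dimension $0$. Since $\sO^S=\bigwedge_{v\in S}\sO^{\{v\}}$, equation \eqref{eq:birkhoff} shows that
\[
f(S)=\dim\sO^\emptyset-\dim\sO^S
\]
is the sum of $\lambda_j$ over those $j$ for which $S$ meets $\{v:j\not\le\sO^{\{v\}}\}$. Hence $f$ is a coverage function. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Proof of Achievability}

Let $K$ be a clique of $H$. The sender forms the bitwise sums $x_a=\sum_{v\in K}x_{(a,v)}$ and encodes them with a symmetric code for $G$. For $v\in K$, receiver $(a,v)$ knows every summand of $x_b$ for each $b\in A_a$. It can therefore decode $x_a$, and it knows all summands of $x_a$ other than its own. Thus the indicator vector of $K$ lies in $\Cr_G(H)$. Time sharing gives $\Kr(H)\subseteq\Cr_G(H)$.

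\subsection{Proof of the Converse}

\emph{Monotonicity.} Every $\boldsymbol\rho\in\Cr(G)$ has a coordinate that is at most $1/\beta(G)$. So, by \eqref{eq:lex}, if every copy of a graph $H'$ in $G\circ H'$ can be given the rates $\Rv/\beta(G)$, then $\Rv\in\Cr(H')$. A special case of \eqref{eq:interchange} is $(G\circ G')\boxtimes H\subseteq G\circ(G'\boxtimes H)$. Taking $H'=G'\boxtimes H$ gives
\[
\Cr_{G\circ G'}(H)\subseteq\Cr_{G'}(H).
\]
When $G'$ is a single vertex, this completes \eqref{eq:sandwich}. It also shows that the regions in \eqref{eq:main} are nested. They are compact, so \eqref{eq:limit} follows from \eqref{eq:sandwich} and \eqref{eq:main}. It remains to define $G_*$ and prove the inclusion $\subseteq$ in \eqref{eq:main}.

\emph{The graph $G_*$.} Let $N$ be the matroid of Section~\ref{sec:N}. The vertex set $\Gamma$ of $G_*$ consists of the pairs $(e,C)$ in which $C$ is a circuit of $N$ and $e\in C$. The side information is given by
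\[
\bar A_{(e,C)}=\{(e_1,C_1)\in\Gamma:\ e_1\in C\}.
\]
For a basis $D$ of $N^*$ and $e\in D$, let $F(e,D)$ be the closure of $D\setminus\{e\}$ in $N^*$. Its complement is a circuit of $N$ that meets $D$ exactly in $e$. Hence
\[
a(e,D)=\bigl(e,\,E\setminus F(e,D)\bigr)
\]
is a vertex, and the set $\Gamma_D=\{a(e,D):e\in D\}$ consists of $r$ vertices with no edges among them.

\begin{lemma}\label{lem:rate}
$\beta(G_*)=r$.
\end{lemma}

The proof is in Appendix~\ref{app:rate}. By \eqref{eq:lex}, $\beta(G_*^{\circ\ell})=r^\ell$.

\emph{The polymatroid of a code.} Write $V=V(H)$, and let $\Rv$ belong to the left side of \eqref{eq:main}. For each $\ell$, choose a code for $G_*^{\circ\ell}\boxtimes H$ with
\[
t_{(\gamma,v)}/L\ge(1-1/\ell)\,R_v\,r^{-\ell},\qquad(\gamma,v)\in\Gamma^\ell\times V.
\]
Let the messages be independent and uniform, and let $\Ent$ denote entropy. For a set $M$ of messages, put
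\[
g(M)=\frac1L\,\Ent\bigl(y\,\big|\,x(M^c)\bigr).
\]
This function is monotone and $g(\emptyset)=0$. It is submodular because $\Ent(y,x(M^c))$ is submodular and $\Ent(x(M^c))$ is modular in $M$. Furthermore, $g\le1$, and decodability gives
\begin{equation}\label{eq:decode}
g(i\,|\,B_i)=\frac1L\,I\bigl(x_i;y\,\big|\,x(A_i)\bigr)=\frac{t_i}L .
\end{equation}

Let $w=w_1\cdots w_j\in\Gamma^j$, where $0\le j\le\ell$. Let $Z_w$ be the set of messages $(\gamma,v)$ such that $\gamma$ begins with $w_1\cdots w_{i-1}b$ for some $i\le j$ and some $b\in B_{w_i}$. These messages interfere at every receiver whose word begins with $w$. Define a polymatroid on $V$ by
\[
f_w(S)=r^j\,g\bigl(w\Gamma^{\ell-j}\times S\ \big|\ Z_w\bigr).
\]
For $j<\ell$ and $X\subseteq E\times V$, let $M_w(X)$ be the set of messages $(\gamma,v)$ such that $\gamma$ begins with $w$ followed by a letter $(e,C)$ with $(e,v)\in X$. Define a polymatroid on $E\times V$ by
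\[
p_w(X)=r^{j+1}\,g\bigl(M_w(X)\ \big|\ Z_w\bigr).
\]

\begin{lemma}\label{lem:dual}
The polymatroid $p_w^\perp$ is almost entropic.
\end{lemma}

The proof is in Appendix~\ref{app:dual}. We need three further properties. For every $S\subseteq V$, every basis $D$ of $N^*$, every $e\in D$, and every $v\in V$,
\begin{align}
p_w(E\times S)&=r f_w(S),\label{eq:p1}\\
p_w\bigl(\{e\}\times S\ \big|\ F(e,D)\times V\bigr)&\ge f_{w\,a(e,D)}(S),\label{eq:p2}\\
f_w(v\,|\,B_v)&\ge(1-1/\ell)R_v.\label{eq:p3}
\end{align}
Equation \eqref{eq:p1} holds by definition. For \eqref{eq:p2}, write $a=a(e,D)$. Then $Z_{wa}=Z_w\cup M_w(F(e,D)\times V)$, and $M_w(\{e\}\times S)$ contains $wa\Gamma^{\ell-j-1}\times S$. For \eqref{eq:p3}, consider the $r^{\ell-j}$ messages in $w\Gamma_D^{\ell-j}\times\{v\}$. The interference set of each contains all the others, as well as $Z_w$ and $\Gamma^\ell\times B_v$. Add them one at a time. By submodularity and \eqref{eq:decode}, each raises $g$ by at least $(1-1/\ell)R_vr^{-\ell}$.

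\emph{Averaging over the levels.} For any polymatroid $q$ on $E\times V$ and any ordering $e_1,\dots,e_r$ of a basis $D$ of $N^*$,
\begin{equation}\label{eq:chain}
\sum_{i=1}^r q\bigl(\{e_i\}\times S\,\big|\,F(e_i,D)\times V\bigr)
\le\sum_{i=1}^r q\bigl(\{e_i\}\times S\,\big|\,\{e_1,\dots,e_{i-1}\}\times S\bigr)
\le q(E\times S),
\end{equation}
and the first inequality holds term by term.

Draw a random word in $\Gamma^\ell$ with independent letters $a(e,D)$, where $D$ is a uniform basis of $N^*$ and $e$ is uniform in $D$. Let $w(j)$ be its prefix of length $j$, and set
\[
p^{(\ell)}=\frac1\ell\sum_{j=0}^{\ell-1}\mathbb E\,p_{w(j)},\qquad
f^{(\ell)}=\frac1\ell\sum_{j=0}^{\ell-1}\mathbb E\,f_{w(j)} .
\]
By \eqref{eq:p1}, \eqref{eq:p2}, and \eqref{eq:chain}, the number $\mathbb E f_{w(j)}(S)$ is nonincreasing in $j$. It is at most $1$ when $j=0$. Hence $f^{(\ell)}\le1$ and $p^{(\ell)}\le r$. Averaging \eqref{eq:p2} shifts the sum defining $f^{(\ell)}$ by one level, so
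\begin{equation}\label{eq:avg}
\mathbb E_{D,e}\ p^{(\ell)}\bigl(\{e\}\times S\ \big|\ F(e,D)\times V\bigr)\ge f^{(\ell)}(S)-1/\ell .
\end{equation}
Pass to a subsequence along which $(p^{(\ell)},f^{(\ell)})$ converges to a pair $(p,f)$. Duality is linear, so $p^\perp$ is almost entropic by Lemma~\ref{lem:dual}. In addition,
\begin{equation}\label{eq:lim}
p(E\times S)=rf(S),\qquad f(V)\le1,\qquad f(v\,|\,B_v)\ge R_v .
\end{equation}

\emph{The limit is a tensor product.} Take $q=p$ in \eqref{eq:chain}. The right side is $rf(S)$. By \eqref{eq:avg}, the average of the left side over $D$ is at least $rf(S)$. Hence \eqref{eq:chain} holds with equality, term by term, for every basis and every ordering. Placing $e$ first gives
\[
p(\{e\}\times S)=p\bigl(\{e\}\times S\ \big|\ F(e,D)\times V\bigr),
\qquad\sum_{e\in D}p(\{e\}\times S)=rf(S).
\]
Since $N^*$ is connected, any two of its elements are exchanged between some pair of bases that otherwise agree. So $p(\{e\}\times S)$ does not depend on $e$, and every term of both sums in \eqref{eq:chain} equals $f(S)$.

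Now let $T\subseteq E$. Extend a maximal independent subset $D_0$ of $T$ to a basis $D$ of $N^*$. Then
\[
p(T\times S)\ge p(D_0\times S)=|D_0|f(S).
\]
On the other hand, $T\subseteq F(e,D)$ for every $e\in D\setminus D_0$. Adding these elements to $T$ one at a time gives
\[
rf(S)=p(E\times S)\ge p(T\times S)+(r-|D_0|)f(S).
\]
Therefore $p(T\times S)=\rk^*(T)f(S)$.

\emph{Recovering the cliques.} By Theorem~\ref{thm:cover}(ii), $f$ has the form \eqref{eq:coverage}, and the weights of the nonempty sets $K$ sum to $f(V)\le1$. For each such $K$, the set
\[
K'=\{v\in K:\ K\cap B_v=\emptyset\}
\]
is a clique of $H$. By \eqref{eq:coverage} and \eqref{eq:lim},
\[
R_v\le f(v\,|\,B_v)=\sum_{K:\ v\in K'}\lambda_K .
\]
Thus $\Rv\in\Kr(H)$, which proves Theorem~\ref{thm:main}. \qed

\section{Concluding Remarks}\label{sec:conc}

By \cite{AK}, a lexicographic product preserves the whole capacity region of its inner factor. Theorem~\ref{thm:main} shows that the strong product guarantees only the clique covering region. Every gain beyond that region, linear or nonlinear, is lost in the presence of a suitable second factor.

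The result is asymptotic, and the graph $G_*$ is directed and has not been optimized. The following questions remain open.
\begin{itemize}
\item Does \eqref{eq:sup} hold when $G$ ranges over undirected graphs only? Is the supremum always attained?
\item How fast is the convergence in \eqref{eq:limit}? Our proof gives no rate. If $\ell=O(\log|V(H)|)$ sufficed to come within a constant factor, then the hardness of approximating $\cf$ would carry over to the broadcast rate.
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{lem:dist}}\label{app:dist}

The dimension is strictly increasing and satisfies \eqref{eq:valuation}, so $\mathcal L$ is a modular lattice. Suppose that it is not distributive. Then it contains a diamond \cite{Birkhoff}, that is, three distinct sections $\sA,\sB,\sC$ any two of which have the same join $\sJ$ and the same meet $\sO$. By \eqref{eq:valuation}, there is a $\delta>0$ such that all three have dimension $\dim\sO+\delta$, and $\dim\sJ=\dim\sO+2\delta$.

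For any section $\sA'\ge\sO$ and any $T\subseteq E_0$,
\[
h(\sA'_T\,|\,\sO_{E_0})=\rk(T)\,(\dim\sA'-\dim\sO).
\]
To see this, extend a maximal independent subset of $T$ to a basis and use the frame. From now on, condition $h$ on $\sO_{E_0}$ and divide it by $\delta$. Then:
\begin{itemize}
\item $h(\sA_T)=h(\sB_T)=h(\sC_T)=\rk(T)$;
\item any two of $\sA_T,\sB_T,\sC_T$ determine the third;
\item any two of $\sA_{E_0},\sB_{E_0},\sC_{E_0}$ are independent.
\end{itemize}
This is a tensor product of $N_0$ with the three-point line, which forces \eqref{eq:ingleton} by \cite{BGILMS}. We include a proof.

Let $P,Q\subseteq E_0$, and put $m=\rk(P)+\rk(Q)-\rk(P\cup Q)$ and $W=\sB_P\cup\sC_Q$. The three properties give
\begin{align*}
h(W)&=\rk(P)+\rk(Q),\\
h(W,\sA_P)&=h(\sB_P,\sC_{P\cup Q})=\rk(P)+\rk(P\cup Q),\\
h(W,\sA_Q)&=h(\sB_{P\cup Q},\sC_Q)=\rk(Q)+\rk(P\cup Q),\\
h(W,\sA_{E_0})&=h(\sA_{E_0},\sB_{P\cup Q})=\rk(E_0)+\rk(P\cup Q).
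\end{align*}
Define $\Delta(T)=h(W|\sA_T)-h(W|\sA_{E_0})$. This function is nonnegative and nonincreasing, with $\Delta(\emptyset)=m$ and $\Delta(P)=\Delta(Q)=0$.

For $T_1,T_2,T_3\subseteq E_0$, submodularity applied to $W\cup\sA_{T_1\cup T_3}$ and $W\cup\sA_{T_2\cup T_3}$ gives
\[
\Delta(T_3)+\Delta(T_1\cup T_2\cup T_3)\le\Delta(T_1\cup T_3)+\Delta(T_2\cup T_3)+I(T_1;T_2|T_3),
\]
where $I$ is computed from $\rk$. Hence $\Delta(T_3)\le\Delta(T_1)+\Delta(T_2)+I(T_1;T_2|T_3)$. Using this three times, for any $K,L\subseteq E_0$,
\[
I(P;Q)=\Delta(\emptyset)\le\Delta(K)+\Delta(L)+I(K;L)\le I(P;Q|K)+I(P;Q|L)+I(K;L).
\]
So $N_0$ satisfies \eqref{eq:ingleton}, contrary to its choice. \qed

\section{Proof of Lemma~\ref{lem:rate}}\label{app:rate}

The set $\Gamma_D$ has $r$ vertices and no edges, so $\beta(G_*)\ge r$.

For the upper bound, let $(\xi_e)_{e\in E}$ be finite random variables, and put
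\[
\tau=\sum_{e\in E}\Ent(\xi_e)-\Ent(\xi_E),\qquad
\iota=\min_{(e,C)\in\Gamma}I(\xi_e;\xi_{C\setminus\{e\}}).
\]
We show that $\beta(G_*)\le\tau/\iota$ whenever $\iota>0$. This suffices, because $N$ is almost entropic, and so $(\tau,\iota)$ can be made arbitrarily close to $(|E|-\rk(E),1)=(r,1)$.

Fix $\tau'>\tau$ and $0<\iota'<\iota$. Use messages of $\lfloor k\iota'\rfloor$ bits and a broadcast word $y$ of $\lceil k\tau'\rceil$ bits. For every $e$, every message value $x$, and every $y$, draw a sequence $u_e(x,y)$ of length $k$ i.i.d.\ from the law of $\xi_e$, all independently. The sender forms $x_e=\sum_{C\ni e}x_{(e,C)}$ and sends the first $y$ for which $(u_e(x_e,y))_{e\in E}$ is jointly typical. Different values of $y$ give independent trials, each succeeding with probability at least $2^{-k(\tau+\epsilon)}$ for large $k$. Here $\epsilon$ tends to zero with the typicality parameter \cite[Ch.~2]{EGK}. So a suitable $y$ exists with probability tending to $1$.

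Receiver $(e,C)$ knows $x_b$ for all $b\in C\setminus\{e\}$. It looks for the unique $x$ such that $u_e(x,y)$ is jointly typical with $(u_b(x_b,y))_{b\in C\setminus\{e\}}$. The sequences $u_e(x,\cdot)$ with $x\ne x_e$ are independent of everything used to select $y$. Each wrong $x$ therefore passes with probability at most $2^{-k(\iota-\epsilon)}$, and by the union bound the receiver finds $x_e$ with probability tending to $1$. It then subtracts the other summands of $x_e$, all of which it knows.

The vanishing-error and zero-error capacity regions of index coding coincide \cite{LE}, \cite[Remark~1]{AK}. Hence $\beta(G_*)\le\tau'/\iota'$. \qed

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Write $\Omega=E\times V$. The message sets $M_w(\{i\})$, $i\in\Omega$, are disjoint from each other and from $Z_w$. Let $\xi_i$ be the tuple of messages in $M_w(\{i\})$. Let $\zeta$ be the tuple of all messages outside $M_w(\Omega)\cup Z_w$. Put $q=Lr^{-j-1}p_w$. By the definition of $g$,
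\[
q(X)=\Ent(y\,|\,\zeta,\xi_{\Omega\setminus X})-\Ent(y\,|\,\zeta,\xi_\Omega).
\]
Hence $I(\xi_X;y\,|\,\zeta)=q(\Omega)-q(\Omega\setminus X)$. Since the messages are independent,
\[
h(X):=\Ent(\xi_X\,|\,y,\zeta)=\sum_{i\in X}\Ent(\xi_i)-q(\Omega)+q(\Omega\setminus X).
\]
The function $h$ is an average of entropy functions, so it is almost entropic. It satisfies $h(i\,|\,\Omega\setminus\{i\})=\Ent(\xi_i)-q(i)$. Trimming every element therefore turns $h$ into $q^\perp$, which is almost entropic by consequence (a) of Lemma~\ref{lem:AK}. So is its positive multiple $p_w^\perp$. \qed

\begin{thebibliography}{99}
\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{Und} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918, 2026.
\bibitem{AK} F. Arbabjolfaei and Y.-H. Kim, ``Generalized lexicographic products and the index coding capacity,'' arXiv:1608.03689.
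\bibitem{BKL1} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011.
\bibitem{Alon} N. Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica}, vol. 18, 1998.
\bibitem{LS} E. Lubetzky and U. Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{Hales} R. S. Hales, ``Numerical invariants and the strong product of graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 15, 1973.
\bibitem{Ros} M. Rosenfeld, ``On a problem of C. E. Shannon in graph theory,'' \emph{Proc. Amer. Math. Soc.}, vol. 18, 1967.
\bibitem{ADRSW} A. Ac\'in, R. Duan, D. E. Roberson, A. B. Sainz, and A. Winter, ``A new property of the Lov\'asz number and duality relations between graph parameters,'' \emph{Discrete Appl. Math.}, vol. 216, 2017.
\bibitem{ESG} S. El Rouayheb, A. Sprintson, and C. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
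\bibitem{LV} M. Las Vergnas, ``On products of matroids,'' \emph{Discrete Math.}, vol. 36, 1981.
\bibitem{BGILMS} K. B\'erczi, B. Geh\'er, A. Imolay, L. Lov\'asz, B. Maga, and T. Schwarcz, ``Matroid products via submodular coupling,'' in \emph{Proc. ACM STOC}, 2025.
\bibitem{Padro} C. Padr\'o, ``Tensor product of polymatroids and common information,'' preprint, 2025.
\bibitem{BGILPS} K. B\'erczi, B. Geh\'er, A. Imolay, L. Lov\'asz, C. Padr\'o, and T. Schwarcz, ``Interaction between skew-representability, tensor products, extension properties, and rank inequalities in matroid theory,'' preprint, 2025.
\bibitem{BKL2} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Index coding via linear programming,'' arXiv:1004.1379.
\bibitem{Yeung} R. W. Yeung, \emph{Information Theory and Network Coding}. Springer, 2008.
\bibitem{MMRV} K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' \emph{Commun. Inf. Syst.}, vol. 2, 2002.
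\bibitem{Kaced} T. Kaced, ``Equivalence of two proof techniques for non-Shannon-type inequalities,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{MC} F. Mat\'u\v s and L. Csirmaz, ``Entropy region and convolution,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Yashfe} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.
\bibitem{Matus} F. Mat\'u\v s, ``Two constructions on limits of entropy functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{KT} A. Kupavskii and N. Terekhov, ``Almost entropic matroids and $(k,L)$-systems,'' arXiv:2610.27892, 2026.
\bibitem{Birkhoff} G. Birkhoff, \emph{Lattice Theory}, 3rd ed. Amer. Math. Soc., 1967.
\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{LE} M. Langberg and M. Effros, ``Network coding: Is zero error always possible?'' in \emph{Proc. Allerton Conf.}, 2011.
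\end{thebibliography}

\end{document}
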